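# $\mathcal L_{\mathrm{DMI}}$ under SGD: Label Noise Turns Training into a Cauchy Flight

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss $\mathcal L_{\mathrm{DMI}}$ of Xu, Cao, Kong and Wang changes only by a constant under invertible, instance-independent label noise, so its population gradient does not see the noise. Networks, however, are trained on its minibatch version. We ask whether stochastic gradient descent (SGD) inherits this invariance as the learning rate tends to zero, and show that it does not. For smooth data and nondegenerate softmax networks, SGD converges to an explicit Markov process with Cauchy jumps. With clean labels, the jumps vanish at every confident classifier. *Under every noise matrix other than a permutation, they are present at every nondegenerate parameter, for every batch size larger than the number of classes, and lowering the learning rate does not remove them.* We also find the exact exponential rate at which their intensity decays with the batch size. For linear classifiers kept in a compact set, we prove that the expected accuracy tends to chance level within $O(1/\gamma)$ steps at learning rate $\gamma$, even from a perfect initialization.

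## 1 Introduction

Most loss corrections for label noise need the noise transition matrix or an estimate of it. The loss $\mathcal L_{\mathrm{DMI}}$ of Xu et al. [18] needs neither. It is minus the logarithm of the absolute determinant of the joint distribution matrix of predictions and labels. Noise multiplies this determinant by a constant, and the logarithm makes the constant additive. Thus gradient descent on the population loss follows the same path with noisy labels as with clean ones.

The training algorithm of [18] computes the determinant on a batch. For an ordinary loss this would be harmless, because batch errors average out when the learning rate is small. Since the log-determinant is nonlinear, one might expect a small bias here and nothing more. This suggests a question: *as the learning rate vanishes, is SGD on $\mathcal L_{\mathrm{DMI}}$ with noisy labels close to SGD with clean labels?*

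We find that the batch errors do not average out. The batch gradient has the batch determinant in its denominator. With clean labels and a good classifier, the batch matrix is diagonally dominant, so the denominator stays away from zero. With noisy labels, a batch can be arbitrarily close to singular. At learning rate $\gamma$, a determinant of order $\gamma$ produces a step of order one. This has probability of order $\gamma$, and training takes order $1/\gamma$ steps. The number of such steps therefore does not decrease with $\gamma$. Theorem 4.1 makes this precise:

$$\text{SGD with vanishing learning rate}=\text{gradient flow}+\text{Cauchy jumps}.$$

This scaling argument leaves three things open. It does not show that a unique limit exists. It does not show that there are any jumps, since the numerator might vanish together with the denominator. Nor does it say how frequent the jumps are. We settle all three by describing a singular batch through the hyperplane that contains its mean outputs. In particular,

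$$\text{jump intensity}=\exp\big(-(I+o(1))\cdot\text{batch size}\big),$$

where $I$ is the Kullback–Leibler distance from the data to the distributions under which the classifier has zero DMI.

The jumps affect accuracy because $\mathcal L_{\mathrm{DMI}}$ is unchanged when the predicted classes are renamed. In [18], the names are supplied by pretraining with cross entropy. For linear classifiers, Theorem 4.2 shows that SGD forgets them in $O(1/\gamma)$ steps.

In summary, the population loss is invariant under label noise, but the noise changes the small-step limit of its training algorithm from a differential equation to a jump process.

## 2 Related Work

A number of works design losses for noisy labels, including loss correction [15] and peer loss [13]. Determinant based Mutual Information (DMI) is due to Kong [11], who also gave an unbiased estimator of its square. Xu et al. [18] turned it into a loss and proved the population invariance above. Olmin and Lindsten [14] showed that its population minimizers need not be calibrated. Bakshi and Maity [2] showed that the Bayes classifier is generally not identifiable under unknown noise. These results concern objectives and their minimizers. We know of no earlier analysis of the stochastic dynamics of $\mathcal L_{\mathrm{DMI}}$.

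Another line of work studies heavy tails in SGD. Şimşekli et al. [17] proposed an equation driven by a stable process as a model. Gürbüzbalaban et al. [8] and Hodgkinson and Mahoney [9] derived heavy-tailed stationary laws from multiplicative noise. In [8], the tails become lighter as the learning rate falls or the batch grows.

The closest limit theorem is that of Blanchet, Mijatović and Yang [3]; see Glowacki et al. [7] for minibatches. They assume a gradient tail index $\alpha\in(1,2)$. SGD then still converges to gradient flow, with fluctuations of order roughly $\gamma^{1-1/\alpha}$. Here the data are bounded, the tail is derived from the loss, and its index is exactly one. The gradient has no mean, and the randomness survives in the first-order limit.

Some of our ingredients are classical. The reciprocal of a variable with positive continuous density at zero has a Cauchy-type tail [6]. Related facts about logarithmic derivatives go back to Boole [4]; see also Aizenman and Warzel [1]. We also use the Blaschke–Petkantschin formula, exponential tilting and Doeblin's coupling.

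## 3 Preliminaries

### 3.1 Problem settings

There are $C\ge2$ classes, each of positive probability. We write $X\in\mathbb R^d$ for the input, $Y$ for its class, $\tilde Y$ for its noisy label, and $\mathbf T_{yc}=\Pr[\tilde Y=c\mid Y=y]$. The first assumption is that of [18].

**Assumption 3.1** (Label noise). $X$ and $\tilde Y$ are independent given $Y$, and $\mathbf T$ is invertible.

**Assumption 3.2** (Smoothness). Each class has a smooth, compactly supported input density. The classifier $h_\theta(x)$ is the softmax of logits that are smooth in $(\theta,x)$. The parameter $\theta\in\mathbb R^p$ includes the output biases, possibly normalized to sum to zero.

We call $\theta$ *regular* if $x\mapsto h_\theta(x)$ has rank $C-1$ throughout the support of $X$. The regular parameters form an open set $\Theta$. For example, a fully connected network is regular if its widths do not increase, its weight matrices have full rank, and its activation has positive derivative. We call $\theta$ *confident* if $h_\theta(x)_y>1/2$ on the support of each class $y$.

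Let $\mathbf Q_{jc}=\mathbb E[h_\theta(X)_j\mathbf 1\{\tilde Y=c\}]$. Then $\mathrm{DMI}(h_\theta(X),\tilde Y)=|\det\mathbf Q|$, and the population loss is $-\log|\det\mathbf Q|$. For a batch $(x_i,\tilde y_i)_{i\le N}$ with outputs $o_i=h_\theta(x_i)$, the batch loss is $-\log|\det\mathbf U|$, where

$$\mathbf U_{jc}=\frac1N\sum_{i=1}^N (o_i)_j\mathbf 1\{\tilde y_i=c\}.$$

If a label is missing from the batch, this loss is identically infinite. We discard such batches. A *batch* therefore means $N$ independent samples, conditioned on every label appearing.

Let $n_c$ be the number of samples with label $c$, and let $u_c$ be their mean output. Put

$$\Delta=\det[u_1,\dots,u_C],\qquad\text{so that}\qquad \det\mathbf U=\Delta\prod_c\frac{n_c}{N}.$$

Gradients are taken in $\theta$ unless marked otherwise. We write $q_c$ for the density of $X$ on the event $\{\tilde Y=c\}$.

### 3.2 Geometric concepts

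Outputs lie in the affine space $\{o:\sum_jo_j=1\}$, which we identify with $\mathbb R^{C-1}$ by dropping the last coordinate. For a hyperplane $H$ in this space, let $\ell_H$ be a signed distance to $H$. We can write $\ell_H(o)=a_H\cdot o$ with $a_H\in\mathbb R^C$. A batch is singular exactly when $u_1,\dots,u_C$ lie on a common hyperplane.

**Fact 3.3** (Affine Blaschke–Petkantschin formula [16, Theorem 7.2.7]). Let $H$ be the hyperplane through $u_2,\dots,u_C$. Let $\omega$ be the volume of the parallelotope spanned by $u_3-u_2,\dots,u_C-u_2$, with $\omega=1$ if $C=2$. For a suitably normalized motion-invariant measure $dH$,

$$du_2\cdots du_C=\omega\;du_2|_H\cdots du_C|_H\;dH.$$

The hyperplanes that meet a bounded set have finite measure.

Note that $|\Delta|=\omega\,|\ell_H(u_1)|$. The same factor $\omega$ appears in the determinant and in the measure, which gives a simple normal form.

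**Lemma 3.4** (Normal form). Let $K\subset\Theta$ be compact. There are a finite measure space $(\mathcal Z,\mu)$, a bounded function $\omega>0$ on $\mathcal Z$, and functions $\varphi\ge0$ and $V\in\mathbb R^p$ of $(\theta,s,\zeta)\in\mathbb R^p\times[-S,S]\times\mathcal Z$ with the following properties.

1. Both $\varphi$ and $V$ are bounded and smooth in $(\theta,s)$, and each derivative is bounded uniformly in $\zeta$.
2. The measure $\varphi(\theta,s,\zeta)\,\omega(\zeta)\,ds\,\mu(d\zeta)$ has mass at most one for every $\theta$.
3. For $\theta\in K$ it has mass one, and under it $(\omega s,V)$ has the law of $(\Delta,\nabla\Delta)$.

*Proof.* By regularity, finitely many open sets cover $K\times\operatorname{supp}X$ on each of which $(\theta,x)\mapsto(\theta,h_\theta(x),x')$ is a diffeomorphism. Here $x'$ consists of $d-C+1$ coordinates of $x$. Take subordinate smooth, compactly supported functions $\chi_j\ge0$ whose sum is at most one everywhere and equals one on $K\times\operatorname{supp}X$.

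In chart $j$, the measure $\chi_jq_c\,dx$ has a density that is smooth and compactly supported in $(\theta,o,x')$. On its support, $\nabla h_\theta(x)$ agrees with a smooth, compactly supported function of the same variables. Use these coordinates for each sample in the batch.

Given the labels, replace $o_1,\dots,o_N$ by the linear coordinates $u_1,\dots,u_C$ and $N-C$ of the outputs. Apply Fact 3.3. Split $u_1$ into its projection on $H$ and its distance $s$ from $H$, signed so that $\Delta=\omega s$.

Let $\zeta$ collect the labels, the chart indices and all continuous coordinates other than $s$. Their ranges are bounded, so their product measure $\mu$ is finite. Let $\varphi$ be the product of the chart densities, times the constant Jacobian and conditioning factors, and let $V$ be the value of $\nabla\Delta$. The outputs are affine in $s$ with slope at most $N$, which gives the bounds. ∎

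**Definition 3.5** (Jump measure and intensity). For $\theta\in\Theta$ and bounded continuous $\psi$, set

$$\int\psi\,d\kappa_\theta=\lim_{\varepsilon\downarrow0}\frac{\mathbb E[\psi(\nabla\Delta)\mathbf 1\{|\Delta|<\varepsilon\}]}{2\varepsilon},\qquad \lambda_N(\theta)=\int|v|\,\kappa_\theta(dv).$$

By Lemma 3.4 and dominated convergence, $\kappa_\theta$ is the image of $\varphi(\theta,0,\zeta)\mu(d\zeta)$ under $V(\theta,0,\zeta)$. In particular, $\lambda_N$ is finite and continuous.

Let $f_c$ be the density of $h_\theta(X)$ on $\{\tilde Y=c\}$. The charts show that $f_c$ is smooth, compactly supported, and positive at $h_\theta(x)$ whenever $q_c(x)>0$. Integrating out the chart variables gives

$$\lambda_N(\theta)=\frac1{P_N}\sum_{\tilde y}\int dH\int\Gamma\,\prod_c\delta(\ell_H(u_c))\prod_if_{\tilde y_i}(o_i)\,do_i.\tag{1}$$

The sum is over label vectors that contain every label, and $P_N\to1$ is their total probability before conditioning. The factor $\Gamma$ is the conditional mean of $|\nabla\Delta|$ given the labels and outputs. The deltas restrict each $u_c$ to $H$.

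The next lemma bounds $\Gamma$ from below for every architecture.

**Lemma 3.6** (Bias derivative). Suppose that $u_1,\dots,u_C\in H$. Let $R_c$ be the mean of $\ell_H(o_i)^2$ over the samples with label $c$. Define $\beta\in\mathbb R^C$ by $\operatorname{adj}[u_1,\dots,u_C]=\beta a_H^\top$. Then

$$|\nabla\Delta|\ge\frac1{|a_H|}\Big|\sum_c\beta_cR_c\Big|.$$

Up to a sign depending only on $H$ and $c$, $\beta_c$ is the determinant with columns $(1,u_j)$, $j\ne c$, where $u_j$ is written in orthonormal coordinates of $H$.

*Proof.* Write $a=a_H$ and $\mathbf M=[u_1,\dots,u_C]$. Since $a^\top\mathbf M=0$, the adjugate has the stated form, and $\mathbf M\beta=0$. As a function of its $c$-th column, the determinant is $\beta_c\ell_H(u_c)$. This identifies $\beta_c$.

Move the output bias in direction $a$. An output $o$ then satisfies $a\cdot\partial o=\sum_ja_j^2o_j-(a\cdot o)^2$. Hence

$$\partial\Delta=\sum_c\beta_c\,a\cdot\partial u_c=\sum_ja_j^2(\mathbf M\beta)_j-\sum_c\beta_cR_c=-\sum_c\beta_cR_c.\qquad∎$$

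## 4 SGD on $\mathcal L_{\mathrm{DMI}}$: A Cauchy Flight

### 4.1 Overview

We study the update in Algorithm 1 of [18], with a fresh batch at each step:

$$\theta_{k+1}=\theta_k+\gamma_k\,g(\theta_k),\qquad g=\nabla\log|\det\mathbf U|=\frac{\nabla\Delta}{\Delta}.$$

A *schedule* is a deterministic sequence $\gamma_k\in(0,1]$. Let $L_N(\theta)=\mathbb E[-\log|\det\mathbf U|]$ be the expected batch loss. The limit process will have generator

$$\mathcal A\psi(\theta)=-\nabla L_N(\theta)\cdot\nabla\psi(\theta)+\int\kappa_\theta(dv)\int_0^\infty\frac{\psi(\theta+rv)+\psi(\theta-rv)-2\psi(\theta)}{r^2}\,dr.\tag{2}$$

The first term is gradient flow. The second describes symmetric Cauchy jumps along the gradients of singular batch determinants. Jumps longer than $R$ occur at rate $2\lambda_N(\theta)/R$.

Let $P$ be the law of $(X,\tilde Y)$. The dependence on the batch size is governed by

$$I(\theta)=\inf\big\{\mathrm{KL}(P'\|P):\ P'\sim P,\ \ \mathrm{DMI}(h_\theta(X),\tilde Y)=0\text{ under }P'\big\}.$$

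Here $P'\sim P$ means mutual absolute continuity, and $\inf\emptyset=\infty$.

### 4.2 Theoretical justification

**Theorem 4.1** (Main Theorem). Under Assumptions 3.1 and 3.2, let $N\ge C+1$ and let $K\subset\Theta$ be compact. SGD on $\mathcal L_{\mathrm{DMI}}$, started in $K$, has the following properties.

**Cauchy limit.** Uniformly on $K$, $t\Pr[|g(\theta)|>t]\to2\lambda_N(\theta)$ as $t\to\infty$. For constant learning rate $\gamma\to0$, the process $(\theta_{\lfloor t/\gamma\rfloor})_{t\ge0}$, suitably continued after its first exit from $K$, converges in law in Skorokhod space. The limit is a Markov process whose generator on $K$ is (2).

**Noise dichotomy.** If $\mathbf T$ is a permutation matrix, then $\kappa_\theta=0$ at every confident $\theta\in\Theta$. Otherwise $\lambda_N(\theta)>0$ at every $\theta\in\Theta$, and there is $\nu>0$ such that every schedule satisfies

$$\Pr[\theta_0,\dots,\theta_k\in K]\le\exp\Big(-\nu\sum_{j<k}\gamma_j\Big).\tag{3}$$

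**Exact exponent.** For every $\theta\in\Theta$,

$$\lim_{N\to\infty}\lambda_N(\theta)^{1/N}=e^{-I(\theta)}.$$

Thus, when $\mathbf T$ is not a permutation matrix, $\mathbb E|g|=\infty$ throughout $\Theta$. If also $\sum_k\gamma_k=\infty$, then (3), applied from each time onward, shows that SGD converges to a regular parameter with probability zero.

*Proof.* In the normal form, the substitution $y=t\omega s$ gives

$$t\Pr[|g|>t]=\int\mu(d\zeta)\int_{|y|\le t\omega S}\mathbf 1\Big\{|y|<\big|V(\theta,\tfrac y{t\omega},\zeta)\big|\Big\}\,\varphi(\theta,\tfrac y{t\omega},\zeta)\,dy.$$

The inner integral is uniformly bounded. For each $\zeta$, it tends to $2|V(\theta,0,\zeta)|\varphi(\theta,0,\zeta)$ uniformly in $\theta$. This proves the tail formula. Convergence of the process is Claim A.1, and the exponent is Claim A.2.

Suppose that $\mathbf T$ is a permutation matrix and $\theta$ is confident. Up to the order of its columns, $[u_1,\dots,u_C]$ is strictly diagonally dominant by columns. The margin is uniform over batches because the supports are compact. So $|\Delta|$ is bounded away from zero, and $\kappa_\theta=0$.

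Now suppose that $\mathbf T$ is not a permutation matrix. Being invertible, it has a row with two positive entries, say in columns $1$ and $2$. Then $f_1$ and $f_2$ are both positive on a nonempty open set $O$.

Give $N-C+1\ge2$ samples label $1$, and give one sample each other label. Choose affinely independent outputs $u_2,\dots,u_C$ with $u_2\in O$ and $f_c(u_c)>0$, and let $H$ be their hyperplane. Choose the outputs with label $1$ in $O$, with mean $u_2$ and not all on $H$.

Then $\beta_1\ne0$, $R_1>0$, and $R_c=0$ for $c\ge2$. The continuous function $|\sum_c\beta_cR_c|\prod_if_{\tilde y_i}(o_i)$ is therefore positive at this point of the domain of integration in (1). Lemma 3.6 gives $\lambda_N(\theta)>0$.

Finally, let $\lambda=\min_K\lambda_N>0$. The tail formula gives $t_0\ge\operatorname{diam}K$ such that $\Pr[|g|>t]\ge\lambda/t$ on $K$ for all $t\ge t_0$. Take $t=t_0/\gamma_j$. Step $j$ then leaves $K$ with conditional probability at least $\lambda\gamma_j/t_0$, which proves (3). ∎

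One could try to repair (3) by refusing to leave $K$. We call the algorithm *guarded SGD* if it discards every step that would do so. The next theorem shows that this does not preserve accuracy.

Consider linear classifiers, with logits $w_c\cdot x+b_c$ and $\sum_c(w_c,b_c)=0$. This includes training a last layer on fixed features that satisfy Assumption 3.2. A parameter is regular exactly when $w_1,\dots,w_C$ are affinely independent. Write $\operatorname{acc}(\theta)=\Pr[\arg\max_ch_\theta(X)_c=Y]$.

**Theorem 4.2** (Forgetting the class names). Under Assumptions 3.1 and 3.2, let the classifier be linear, and suppose that $\mathbf T$ is not a permutation matrix. Let $N\ge(C+1)^3$ be even. Let $K\subset\Theta$ be compact, of positive volume, and invariant under permutations of the classes. There is $\nu>0$ such that, for every $\theta_0\in K$ and every schedule, guarded SGD satisfies

$$\Big|\mathbb E\operatorname{acc}(\theta_k)-\frac1C\Big|\le\exp\Big(-\nu\sum_{j<k}\gamma_j\Big).$$

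*Proof.* By Claim A.3, the law of $g(\theta)$ dominates a fixed positive multiple of $(1+|y|^2)^{-(p+1)/2}dy$ for all $\theta\in K$. So the law of $\gamma g(\theta)$ dominates the same multiple of

$$\gamma\,(\gamma^2+|y|^2)^{-(p+1)/2}\,dy.$$

Since $K$ is bounded and $\gamma_j\le1$, the transition kernel at step $j$ dominates $\nu\gamma_j$ times the uniform law on $K$, for some $\nu>0$. Two runs with arbitrary starting points can thus be coupled to agree at step $k$, except with probability at most $\prod_{j<k}(1-\nu\gamma_j)$.

A permutation $\pi$ of the classes acts orthogonally on $\theta$ and preserves $|\Delta|$. Hence the run started at $\pi\theta_0$ has the law of $(\pi\theta_k)_k$. It follows that

$$|\mathbb E\operatorname{acc}(\theta_k)-\mathbb E\operatorname{acc}(\pi\theta_k)|\le\exp\Big(-\nu\sum_{j<k}\gamma_j\Big).$$

Ties have probability zero at regular parameters, so the average of $\operatorname{acc}(\pi\theta)$ over $\pi$ is $1/C$. Averaging proves the theorem. ∎

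## 5 Examples

The examples in this section are analytic. We report no numerical experiments.

### 5.1 Clean and noisy labels on the same data

Take $C=2$ and $d=1$. Let class $1$ be supported in $[1,\infty)$ and class $2$ in $(-\infty,-1]$. Write the first output as $\sigma(wx+b)$, where $\sigma$ is the logistic function. Start with $w>|b|$, so that the accuracy is one.

With clean labels, every batch has $\Delta>0$ and

$$\partial_w\Delta=\operatorname*{mean}_{\tilde y_i=1}|x_i|\sigma'(wx_i+b)+\operatorname*{mean}_{\tilde y_i=2}|x_i|\sigma'(wx_i+b)\ge|\partial_b\Delta|.$$

So $w-|b|$ never decreases, and guarded SGD keeps accuracy one forever, under every schedule. The same computation applies to population gradient descent. By the invariance in [18], that method also keeps accuracy one under every invertible noise matrix.

Now flip a positive fraction of the labels, however small, even in one direction only. By Theorem 4.2, guarded SGD with any even $N\ge28$ and $\sum_k\gamma_k=\infty$ has expected accuracy tending to $1/2$.

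### 5.2 An exactly solvable model

Take $C=2$ and drop the softmax, using the real score $x^{(1)}+\theta x^{(2)}$ and its complement as outputs. Then $\Delta$ is affine in $\theta$, with a random root $Z$, and

$$g(\theta)=\frac1{\theta-Z}.$$

Assume that $Z$ has a continuous positive density, as it does for nondegenerate Gaussian classes. If only $x^{(2)}$ carries information about the class, the limits $\theta\to\pm\infty$ give the correct score and its negative, up to scale.

**Proposition 5.1.** For every schedule with $\sum_k\gamma_k=\infty$, almost surely $\theta_k\to+\infty$ or $\theta_k\to-\infty$, and

$$\Pr[\theta_k\to+\infty]=\Pr[g(\theta_0)>0].$$

That is, the whole run ends on the wrong side exactly as often as its first step points the wrong way, whatever the learning rate.

*Proof.* Let $F$ be the distribution function of $Z$, and let $Z'$ be an independent copy of $Z$. Put $A=\theta-Z$ and $B=\theta-Z'$. A step replaces $B$ by $B+\gamma/A$. Since

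$$B(B+\gamma/A)=AB(AB+\gamma)/A^2,$$

the sign changes exactly when $-\gamma<AB<0$. This event is symmetric in $A$ and $B$, and on it their signs are opposite. So the step does not change $\mathbb E\operatorname{sign}B=2F(\theta)-1$. Thus $F(\theta_k)$ is a bounded martingale, and $\theta_k$ converges in $[-\infty,\infty]$.

On any bounded set, step $k$ has length greater than one with conditional probability at least a constant times $\gamma_k$. The conditional Borel–Cantelli lemma rules out a finite limit. Hence $\Pr[\theta_k\to+\infty]=F(\theta_0)=\Pr[g(\theta_0)>0]$. ∎

### 5.3 The exponent under uniform noise

Let $C=2$, and flip each label with probability $\varepsilon\in(0,1/2)$. Let $P'$ keep the law of $X$ and make the label an independent fair coin. This shows that, for every classifier,

$$I(\theta)\le-\tfrac12\log\big(4\varepsilon(1-\varepsilon)\big).$$

At the batch size $N=128$ used in [18], we get $NI(\theta)<2.7$ for $\varepsilon=0.4$ and $NI(\theta)<0.65$ for $\varepsilon=0.45$. So the exponential factor in the jump intensity need not be small at practical batch sizes. Theorem 4.1 does not determine the subexponential factor.

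## 6 Conclusion and Discussion

We identified the small-step limit of SGD on $\mathcal L_{\mathrm{DMI}}$. Every nontrivial label noise creates Cauchy jumps, and their intensity decays with the batch size at the exact rate $I(\theta)$. Lowering the learning rate does not suppress them, but enlarging the batch does whenever $I(\theta)>0$. The constants $\nu$ in our theorems depend on the data, the noise, $N$ and $K$, and can be very small.

The source of the jumps is the logarithm, and Kong's estimator [11] avoids it. For unconditioned batches of size $N\ge C$, multilinearity gives $\mathbb E\det\mathbf U=\frac{N!}{(N-C)!N^C}\det\mathbf Q$. With two independent batches, the direction $\det\mathbf U'\,\nabla\det\mathbf U$ is locally bounded. Wherever $\det\mathbf Q\ne0$, its mean is a positive multiple of the negative gradient of the clean population loss. The noise then affects only the speed of the mean dynamics.

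Our results concern plain SGD with fresh batches from a smooth distribution, at regular parameters. They do not cover repeated passes over a fixed sample, momentum, or methods that limit the step, such as clipping, Adam, or adding a constant inside the logarithm. The experiments of [18] use momentum or Adam on fixed samples, and select a checkpoint by validation loss. It would be useful to know how much noise invariance each of these variants retains.

## A Other Proofs

**Claim A.1.** The process in Theorem 4.1 converges as stated.

*Proof.* Apply Lemma 3.4 to a compact neighborhood $K'\subset\Theta$ of $K$. Define a chain on all of $\mathbb R^p$ that takes the step $\gamma V/(\omega s)$ under the measure of the lemma, and stays put with the remaining probability. On $K'$ its transitions are those of SGD. Let $\mathcal A_\gamma\psi$ be the expected one-step increment of $\psi$, divided by $\gamma$.

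*Generators.* Let $\psi$ be bounded with two bounded derivatives. Put $F(y)=\psi(\theta+y)-\psi(\theta)$, and suppress the arguments $\theta$ and $\zeta$. Then $\mathcal A_\gamma\psi=\int J_{\gamma/\omega}\,d\mu$, where

$$J_\tau=\frac1\tau\int_{-S}^SF\Big(\frac{\tau V(s)}s\Big)\varphi(s)\,ds.$$

Subtract and add the integrand with $V$ and $\varphi$ frozen at $s=0$. In the added term, substitute $r=\tau/|s|$. This gives

$$J_\tau=\int_{-S}^S\frac{F(\tau V(s)/s)\varphi(s)-F(\tau V(0)/s)\varphi(0)}{\tau}\,ds+\varphi(0)\int_{\tau/S}^\infty\frac{F(rV(0))+F(-rV(0))}{r^2}\,dr.$$

The first integrand is $O(\|\nabla\psi\|_\infty)$, because $V$ and $\varphi$ are bounded and Lipschitz. It differs by $O(\tau/s^2)$ from $\nabla\psi\cdot(V(s)\varphi(s)-V(0)\varphi(0))/s$. The second integrand is $O(\min\{\|\nabla^2\psi\|_\infty,\|\psi\|_\infty/r^2\})$. Hence, uniformly in $\gamma$,

$$\|\mathcal A_\gamma\psi\|_\infty=O\Big(\|\nabla\psi\|_\infty+\sqrt{\|\psi\|_\infty\|\nabla^2\psi\|_\infty}\Big).\tag{4}$$

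By dominated convergence, $\mathcal A_\gamma\psi$ tends uniformly in $\theta$ to

$$B\cdot\nabla\psi+\int\mu(d\zeta)\int_0^\infty\frac{F(rG)+F(-rG)}{r^2}\,dr,\tag{5}$$

where

$$G(\theta,\zeta)=\varphi(0)V(0),\qquad B(\theta)=\int\mu(d\zeta)\int_{-S}^S\frac{V(s)\varphi(s)-V(0)\varphi(0)}s\,ds.$$

We have absorbed $\varphi(0)$ into the jump by rescaling $r$. On $K'$, the jump terms of (2) and (5) agree.

*Drift.* On $K'$, the variable $\Delta$ is bounded and has a bounded density, by Lemma 3.4. So $\frac12\mathbb E\log(\Delta^2+\varepsilon^2)$ converges to the finite limit $\mathbb E\log|\Delta|$ as $\varepsilon\downarrow0$. Its gradient is

$$\mathbb E\frac{\Delta\nabla\Delta}{\Delta^2+\varepsilon^2}=\int\mu(d\zeta)\int_{-S}^S\big(V(s)\varphi(s)-V(0)\varphi(0)\big)\frac{s\,ds}{s^2+\varepsilon^2/\omega^2},$$

since the subtracted term is odd in $s$. This converges uniformly to $B$. As $L_N+\mathbb E\log|\Delta|$ is constant, $L_N$ is differentiable with $-\nabla L_N=B$ on $K$.

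*Uniqueness.* The coefficients $B$ and $G$ are bounded and Lipschitz in $\theta$, uniformly in $\zeta$. Consider the stochastic equation with drift $B$ and jumps $rG(\theta,\zeta)$. It is driven by a Poisson measure of intensity $dt\,r^{-2}dr\,\mu(d\zeta)$ on $r\ne0$, compensated on $|r|\le1$. Such a Lipschitz equation has a pathwise unique solution [10, Theorem IV.9.1]. Every solution of the martingale problem for (5) is a weak solution of the equation [12]. So the martingale problem has a unique solution.

*Convergence.* Apply (4) to $\psi(\cdot/R)$, where $0\le\psi\le1$, $\psi=0$ on the unit ball, and $\psi=1$ outside the ball of radius two. For $R>|\theta_0|$, optional stopping bounds the probability of leaving the ball of radius $2R$ by time $t$ by $O(t/R)$, uniformly in $\gamma$.

This compact containment, together with uniform convergence of the generators on $C_c^\infty$, implies that the processes are tight and that every limit solves the martingale problem [5, Theorems 3.9.1, 3.9.4 and 4.8.10]. To apply these theorems in continuous time, run the chain on a Poisson clock of rate $1/\gamma$. That time change tends to the identity locally uniformly, so it does not affect the limit. Uniqueness completes the proof. ∎

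**Claim A.2.** For $\theta\in\Theta$, $\lambda_N(\theta)^{1/N}\to e^{-I(\theta)}$.

*Proof.* Let $\mathcal H$ be the set of hyperplanes such that every $f_c$ has positive mass on both sides. It is open and has compact closure. Put

$$M_c(H,t)=\int e^{t\ell_H(o)}f_c(o)\,do,\qquad m_c(H)=\inf_tM_c(H,t),\qquad m(H)=\sum_cm_c(H).$$

Let $\rho=\sup_{H\in\mathcal H}m(H)$, with $\rho=0$ if $\mathcal H$ is empty.

Each $m_c$ is continuous. Indeed, where $f_c$ has mass on both sides of $H$, the minimizing $t$ exists and is locally bounded. Elsewhere $m_c=0$, and continuity follows because $m_c$ is nonnegative and upper semicontinuous.

*Step 1: $\rho=e^{-I(\theta)}$.* Suppose that $P'\sim P$ has zero DMI. Its mean outputs given the labels lie on a hyperplane $H$. Since outputs have densities, $H\in\mathcal H$. For all $t_1,\dots,t_C$, the variable $t_{\tilde Y}\ell_H(h_\theta(X))$ has mean zero under $P'$. Jensen's inequality then gives

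$$\mathrm{KL}(P'\|P)\ge-\log\sum_cM_c(H,t_c).$$

Conversely, take $H\in\mathcal H$ and the minimizing $t_c$. The law $P'\propto e^{t_{\tilde Y}\ell_H(h_\theta(X))}P$ has all its mean outputs on $H$, and it attains equality.

*Step 2: upper bound.* In (1), $\Gamma$ is bounded independently of $N$. Let $f_{c,H}$ be the density of $\ell_H(h_\theta(X))$ on $\{\tilde Y=c\}$. It is continuous and bounded uniformly in $H$. Without $\Gamma$, the integral over the outputs with label $c$ equals $n_cf_{c,H}^{*n_c}(0)$. If $H\notin\mathcal H$, this vanishes for some $c$. For any $t$,

$$f_{c,H}^{*n}(0)=\big(e^{t\,\cdot}f_{c,H}\big)^{*n}(0)\le\|e^{t\,\cdot}f_{c,H}\|_\infty\,M_c(H,t)^{n-1}.$$

Fix $\varepsilon>0$. By Dini's theorem, there is $t_0$ such that every $H\in\mathcal H$ admits $|t_c|\le t_0$ with $\sum_cM_c(H,t_c)\le\rho+\varepsilon$. For these $t_c$, the sup norms above are uniformly bounded and the $M_c$ are bounded away from zero. Summing over label vectors gives

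$$\lambda_N=O\big(N^C(\rho+\varepsilon)^N\big).$$

*Step 3: lower bound.* Fix $H\in\mathcal H$. We show that its contribution to (1) is at least $m(H)^N/\operatorname{poly}(N)$ for large $N$. Constants may depend on $H$.

For the minimizing $t_c$, let $\hat f_c=e^{t_c\ell_H}f_c/m_c$. This is a probability density under which $\ell_H$ has mean zero and a bounded density. When every $u_c$ lies on $H$,

$$\prod_if_{\tilde y_i}(o_i)=\prod_cm_c^{n_c}\prod_i\hat f_{\tilde y_i}(o_i).$$

Keep only the label vectors with one choice of counts $n_c=Nm_c/m+O(1)$. By Stirling's formula, their number times $\prod_cm_c^{n_c}$ is at least $m^N/\operatorname{poly}(N)$. By Lemma 3.6, it remains to show that

$$\int\Big|\sum_c\beta_cR_c\Big|\prod_c\delta(\ell_H(u_c))\prod_i\hat f_{\tilde y_i}(o_i)\,do_i\ge\frac1{\operatorname{poly}(N)}.\tag{6}$$

Choose balls, with centers $\bar o_c$ and radius $3\eta$, on which the $\hat f_c$ are bounded below by a positive constant. Reserve two outputs of each label and write them as $y_c\pm e_c$. Let $W_c$ be the sum of $\ell_H$ over the other $n_c-2$ outputs of that label. The local limit theorem for bounded densities [6, Section XV.5] says that $W_c$ falls in any fixed interval with probability of order $N^{-1/2}$. So the event

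$$|W_c/2+\ell_H(\bar o_c)|<\eta\quad\text{for all }c$$

has probability at least a constant times $N^{-C/2}$. Fix unreserved outputs in this event.

The constraint $u_c\in H$ now reads $\ell_H(y_c)=-W_c/2$. Write $y_c=y_c^0+\tau_c$, where $y_c^0$ is the solution nearest to $\bar o_c$ and $\tau_c$ is parallel to $H$. On the fixed region $|\tau_c|,|e_c|<\eta$, the reserved outputs stay in the chosen balls. There the measure in (6) dominates a constant multiple of Lebesgue measure in $(\tau,e)$.

The function $\sum_c\beta_cR_c$ is a polynomial in $(\tau,e)$ of degree at most $C$. If $e_c^\perp$ is the component of $e_c$ normal to $H$, then

$$u_c=\text{const}+2\tau_c/n_c,\qquad R_c=\text{const}+2(e_c^\perp)^2/n_c.$$

By the formula for $\beta_1$, the monomial $(e_1^\perp)^2\tau_{3,1}\tau_{4,2}\cdots\tau_{C,C-2}$ has coefficient $\pm(2/n_1)\prod_{c\ge3}(2/n_c)$. Its absolute value is at least $N^{-C}$. All norms on polynomials of bounded degree in these variables are equivalent. So the integral of $|\sum_c\beta_cR_c|$ over the fixed region is at least a constant times $N^{-C}$. This proves (6).

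For $0<\rho'<\rho$, the set $\{H\in\mathcal H:m(H)>\rho'\}$ is open and nonempty. Fatou's lemma on this set gives $\lambda_N/(\rho')^N\to\infty$. ∎

**Claim A.3.** In the setting of Theorem 4.2, the law of $g(\theta)$ dominates a fixed positive multiple of $(1+|y|^2)^{-(p+1)/2}dy$ for all $\theta\in K$.

*Proof.* Fix $\theta_*\in K$ and write $h=h_{\theta_*}$. As in the proof of Theorem 4.1, we may assume that $q_1$ and $q_2$ are positive on a nonempty open set $O\subset\mathbb R^d$. We construct a batch at which $(\Delta,\nabla\Delta)$ is zero and has surjective derivative with respect to the inputs.

*Step 1: choosing the points.* Let $\mathcal F$ be the space of functions

$$F(x)=\sum_{c\le c'}A_{cc'}(x)\,h_c(x)h_{c'}(x),$$

where each $A_{cc'}$ is affine. It contains the constants and each $h_c$, since $\sum_ch_c=1$. Affine independence of the weights makes the exponents $w_c+w_{c'}$, $c\le c'$, distinct. Exponentials with distinct exponents are linearly independent over the polynomials, on any open set. So the representation of $F$ is unique.

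We claim that there are $m\le C(C+1)^2/2$ points of $O$ such that every $F\in\mathcal F$ with $\nabla_xF=0$ at all of them is constant.

First choose $C(C+1)/2$ points at which no nonzero quadratic form in $h$ vanishes simultaneously. If a direction $e$ is orthogonal to every $w_c-w_{c'}$, then $\partial_eF=\sum(\partial_eA_{cc'})h_ch_{c'}$ is such a form. Vanishing at these points therefore forces $\partial_eA_{cc'}=0$.

Each $A_{cc'}$ is now confined to a space of dimension $C$, so the surviving functions form a space of dimension at most $C^2(C+1)/2$. While a nonconstant function survives, analyticity gives a point of $O$ where its gradient is nonzero. Adding that point lowers the dimension. This proves the claim, which remains true if more points are added.

*Step 2: the batch.* Use these $m$ points once with label $1$ and once with label $2$. If $C=2$, first enlarge $m$ to $N/2$. If $C\ge3$, give the remaining $N-2m\ge C-2$ samples the labels $3,\dots,C$, using each at least once. Choose their inputs where the corresponding $q_c$ is positive, so that $u_2,\dots,u_C$ are linearly independent at $\theta_*$. Regularity makes this possible.

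Since $u_1=u_2$ for every $\theta$, this batch has $(\Delta,\nabla\Delta)=0$ for every $\theta$.

*Step 3: surjectivity.* Vary only the inputs $x_1,\dots,x_m$ with label $1$. Then

$$\Delta=\frac1m\sum_{i=1}^ma_\theta\cdot h_\theta(x_i),$$

where $a_\theta$ is the cofactor vector of the first column. Put $a=a_{\theta_*}$. It is nonzero and $a\cdot u_2=0$, so its entries are not all equal.

Suppose that the derivative of $(\Delta,\nabla\Delta)$ in these inputs is not onto at $\theta_*$. Then there is $(\alpha,\eta)\ne0$ in $\mathbb R\times\mathbb R^p$ such that

$$F=\alpha\,a\cdot h+\partial_\eta(a_\theta\cdot h_\theta)\big|_{\theta_*}$$

has zero $x$-gradient at every $x_i$. This function lies in $\mathcal F$, so it equals a constant $F_0$.

Let $\eta_c(x)$ be the affine change of logit $c$ in the direction $\eta$, and put $v=\alpha a+\partial_\eta a-F_0\mathbf 1$. Differentiating the softmax gives

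$$0=F-F_0=\sum_{c<c'}(a_c-a_{c'})(\eta_c-\eta_{c'})\,h_ch_{c'}+(v\cdot h)(\mathbf 1\cdot h).$$

The coefficients of the $h_c^2$ give $v=0$. The other coefficients then give $\eta_c=\eta_{c'}$ whenever $a_c\ne a_{c'}$. These pairs form a connected graph, so all $\eta_c$ are equal. They sum to zero, so $\eta=0$. Now $v=0$ reads $\alpha a=F_0\mathbf 1$, which forces $\alpha=0$. This is a contradiction.

*Step 4: conclusion.* The density of the inputs is bounded below by a positive constant near this batch. Apply the implicit function theorem with $\theta$ as a parameter. For all $\theta$ near $\theta_*$, the law of $(\Delta,\nabla\Delta)$ dominates a fixed positive multiple of the uniform law on a fixed ball centered at $0\in\mathbb R^{1+p}$.

If $(D,V)$ is uniform on such a ball, then $V/D$ has density proportional to $(1+|y|^2)^{-(p+1)/2}$. This proves the claim near $\theta_*$, and compactness of $K$ finishes the proof. ∎
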